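# Exact Limits of Supervised Encoding under an Arbitrary Nuisance Modality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised encoder compresses a high-dimensional modality into one score while adjusting for a nuisance modality. If the outcome depends on the nuisance through an unknown and complex function, that shared function couples all patients, and the existing exact theory of single-index models does not apply. We determine the optimal accuracy of an encoder for an essentially arbitrary prior on this function. Suppose the $q$ features are conditionally Gaussian. Let $q\,k(t)$ be the log-loss that a downstream learner saves when given an oracle score having squared correlation $t$ with the true one. As $q\to\infty$, the best squared correlation learnable from the data is the maximizer of $k(t)+\{t+\log(1-t)\}/2$, whenever that maximizer is unique. This establishes the replica formula for general non-separable channels, without independence across patients, a concentration hypothesis, or proportional sample size. A rank-one decomposition of a first-order Stein score attains the optimum. We also prove that the resulting score loses nothing for prediction, even when the index cannot be estimated consistently.

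## 1 Introduction

### 1.1 Motivations and Objectives

Multi-modal studies record an outcome $Y$, a clinical background $X\in\mathbb R^p$ and a genomic profile $Z\in\mathbb R^q$. Zhang, Xu, Shi and Guo (2026) summarize the profile by one interpretable score, under the model
$$
Y=f(X,\beta^\top Z)+\varepsilon,\qquad Z\mid X\sim\mathcal N(AX,\Sigma),
$$
with $f$ unknown. Their Stein-Encoder estimates $\beta$ from first- or second-order Stein moments of a probe $T(Y)$. They prove consistency when one of these moments is non-degenerate and either $p+q=o(n)$ or the parameters are sparse.

Their application has $p=q=400$ and $n\approx1900$. In such a study one cannot expect to estimate either a dense $\beta$ or a general $f$ consistently. Three questions then arise. When can anything be learned about $\beta$? How accurate is the best encoder? Does replacing $Z$ by one imperfect score cost anything in prediction?

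Exact answers are known for a fixed link. Barbier et al. (2019) proved the replica formula for generalized linear models with $n\propto q$. Extensions treat several indices (Aubin et al., 2018) and several layers (Gabrié et al., 2018; Chen and Xia, 2023). These models are built from channels that act independently on each observation. So are those in recent work on the order of the sample complexity (Damian et al., 2024, 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Berthier et al. (2020) analyze message passing with non-separable functions, which describes particular algorithms and gives no general converse.

A nuisance modality removes this independence. What one patient reveals about $\beta$ depends on what all the others reveal about $f$, and $f$ may have far more parameters than there are patients. Our objective is an exact theory that does not depend on how the nuisance is modelled.

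### 1.2 An Overview of Research Methods and Findings

We show that the whole nuisance problem enters through one function $k$ on $[0,1]$, the *information curve*. Its definition involves only the downstream task with a scalar score. Put
$$
\rho(t)=\tfrac12\{t+\log(1-t)\},\qquad 0\le t<1 .
$$
When $k$ is deterministic and $k+\rho$ has a unique maximizer, our findings are as follows.

1. The log Bayes factor for the genomic modality is $q\max(k+\rho)+o(q)$.
2. The optimal squared correlation between the learned and true scores is $\arg\max(k+\rho)$.
3. The optimal score is asymptotically sufficient for predicting a new patient's outcome.

The theorems also cover random curves. For example, they apply to every prior on links that are uniformly Lipschitz in the index, with Gaussian noise and $n=O(q)$. No condition is placed on $p$, on the law of $X$, or on the dependence of $f$ on $X$.

The proof follows the Hamilton–Jacobi approach of Mourrat (2020), whose uniqueness argument we adapt. It uses the drift of Föllmer (1985) and the covariance decay familiar from stochastic localization (Eldan, 2020). Formulas assembled from separate information curves were proposed for layered models by Reeves (2017). The new step is Lemma A.2. It combines Stein identities on the sphere and in Gaussian space to obtain the Hamilton–Jacobi equation *for the realized data*, with an error that does not involve $n$. This is what removes the need for product structure and concentration.

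**Organization of the Paper.** Section 2 sets up the problem and Section 3 defines the curve and the encoder. Section 4 states the theorems, Section 5 solves three models, and Section 6 concludes. All proofs are in the Supplementary Materials.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. The measure $d\gamma$ is the uniform probability on the unit sphere of $\mathbb R^q$, and $P_\gamma=I-\gamma\gamma^\top$. Mutual information is $I(\cdot\,;\cdot)$. Unless stated otherwise, limits are taken as $q\to\infty$, and $n$, $p$ and the model may depend on $q$.

## 2 Scientific Tasks and Problem Setup

We take $A$ and $\Sigma$ as known. Let $W\in\mathbb R^{n\times q}$ have rows $W_i=\Sigma^{-1/2}(Z_i-AX_i)$. After absorbing the conditional mean of the index into the link, the model reads
$$
Y_i=f(X_i,S_i)+\varepsilon_i,\qquad S=W\beta,\qquad |\beta|=1. \tag{1}
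$$
The link has a known prior, such as a Gaussian process or a random deep network, and $(X,f,\varepsilon)$ is independent of $(W,\beta)$. Write $V=(X_i,Y_i)_{i\le n}$. Our first two theorems use only the following structure.

**Assumption 2.1.** The matrix $W$ has independent $\mathcal N(0,1)$ entries. The vector $\beta$ is uniform on the sphere and independent of $W$. The observation $V$ takes values in a standard Borel space and is conditionally independent of $(W,\beta)$ given $S=W\beta$.

The channel from $S\in\mathbb R^n$ to $V$ need not act coordinatewise.

An *encoder* is a unit vector $\hat\gamma$ computed from $(V,W)$ and independent randomness. The first task is to maximize its *accuracy* $\mathbb E(\hat\gamma^\top\beta)^2$. This is the expected squared correlation between the learned and true scores of a new patient. The second task is to predict that patient's outcome.

## 3 Methodology

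### 3.1 The Information Curve: Definition and Interpretation

Let $S(t)$, $0\le t\le1$, be $tS$ plus an independent standard Brownian bridge in $\mathbb R^n$. Each coordinate of $S(t)$ has squared correlation $t$ with the true score.

Let $L(s)$ be the density of $S$ given $V$, relative to $\mathcal N(0,I_n)$. We suppress its dependence on $V$. Put
$$
h_t(s)=\int L(s+\sqrt{1-t}\,z)\,\mathcal N(0,I_n)(dz).
$$

**Definition 3.1.** The *information curve* is the random continuous function
$$
k_q(t)=q^{-1}\log h_t(S(t)),\qquad 0\le t\le1 .
$$

Its mean is $\bar k_q(t)=I(V;S(t))/q$. In model (1), Bayes' rule gives
$$
q\,k_q(t)=\log p(Y\mid X,S(t))-\log p(Y\mid X).
$$
This is the cumulative log-loss that the oracle score saves a Bayesian downstream learner, including the cost of learning $f$. The unknown direction plays no part in it.

### 3.2 Conditions for Multi-Modal Studies

We require that the total information be of order at most $q$, and that it survive a very small perturbation of the score.

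**Assumption 3.1.** The density $L$ exists, and

(i) the variables $k_q(1)$ are uniformly integrable;

(ii) $\lim_{t\uparrow1}\limsup_q\{\bar k_q(1)-\bar k_q(t)\}=0$.

**Proposition 3.1.** In model (1), suppose $n=O(q)$ and the errors are independent $\mathcal N(0,1)$ variables, independent of $(X,f)$. If $s\mapsto f(x,s)$ is $\ell$-Lipschitz for all $x$, with $\ell$ fixed, then Assumption 3.1 holds for every law of $(X,f)$.

### 3.3 The Score-Matrix Encoder: Estimation and Use

Define
$$
\Lambda_t(s,w)=\int h_t(s+w\gamma)\,d\gamma,\qquad s\in\mathbb R^n,\ w\in\mathbb R^{n\times q}.
$$
Then $\Lambda_1(0,W)$ is the Bayes factor against the hypothesis that $W$ is independent of $V$.

**Algorithm 1.** The input is $(V,W)$ and a tolerance $\eta\in(0,1/2)$.

1. Draw $b$ uniformly from $[1-2\eta,1-\eta]$. Set $W'=bW+\sqrt{b(1-b)}\,G'$, where $G'$ is a fresh standard Gaussian matrix.
2. Compute the $n\times q$ matrix $v=\nabla_w\log\Lambda_b(0,W')$.
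3. Return a leading right singular vector $\hat\gamma_\eta$ of $v$.

The matrix $v$ is the score of $W'$ given $V$ minus its unconditional score. It is therefore a difference of two first-order Stein kernels. Because the kernel is conditioned on the whole sample, no probe or order has to be selected.

## 4 Theoretical Properties

Assumptions 2.1 and 3.1 are in force throughout this section.

### 4.1 Evidence for the Genomic Modality

**Theorem 4.1 (Replica formula for general channels).** The curves $k_q$ are tight in $C[0,1]$, and every limit in law is almost surely convex and nondecreasing. Moreover,
$$
\mathbb E\Big|\frac1q\log\Lambda_1(0,W)-\max_{0\le t<1}\{k_q(t)+\rho(t)\}\Big|\longrightarrow0 .
$$

Neither term is required to concentrate. By the chain rule, the theorem also determines the mutual information:
$$
q^{-1}I(\beta;V,W)=\bar k_q(1)-\mathbb E\max(k_q+\rho)+o(1).
$$

### 4.2 Identification and Optimal Accuracy

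By tightness, the hypothesis of the next theorem always holds along subsequences.

**Theorem 4.2 (Optimal accuracy).** Suppose $k_q$ converges in law to $k$. Let $t_-\le t_+$ be the smallest and largest maximizers of $k+\rho$.

(a) If $\Pi$ is any data-dependent orthogonal projection of rank at most $r_q=o(q)$, then
$$\limsup_q\mathbb E|\Pi\beta|^2\le\mathbb E\,t_+ .$$

(b) Algorithm 1 satisfies
$$\liminf_{\eta\downarrow0}\liminf_q\mathbb E(\hat\gamma_\eta^\top\beta)^2\ge\mathbb E\,t_- .$$

In particular, if $t_-=t_+=t_*$ almost surely, the optimal accuracy converges to $\mathbb E\,t_*$.

For deterministic $k$ this gives a sharp identification criterion. If $k(t)>-\rho(t)$ for some $t$, an encoder with non-vanishing accuracy exists. If $k<-\rho$ on $(0,1)$, every encoder has accuracy tending to zero.

For independent patients with a known link and $n/q\to\alpha$, the law of large numbers gives $k(t)=\alpha I(Y_1;S_1(t)\mid X_1)$. We recover the Gaussian-signal formula of Barbier et al. (2019), assuming only that $I(Y_1;S_1\mid X_1)<\infty$.

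The theorem also governs worst-case accuracy. Applying an encoder after a uniform random rotation makes its accuracy the same for every $\beta$. For a finite class of links, of any size, the minimax theorem then identifies the best worst-case accuracy with the Bayes accuracy under a least favourable prior. Under the conditions of Proposition 3.1, Theorem 4.2 applies to that prior, whatever its form.

### 4.3 Benefits for Downstream Prediction

In model (1), let $Y_0=f(X_0,\beta^\top W_0)+\varepsilon_0$ be a new outcome. Here $X_0$, $W_0\sim\mathcal N(0,I_q)$ and $\varepsilon_0$ are independent of each other and of everything else. Let $\mathcal D$ consist of the training data, the encoder's randomness and $X_0$.

**Theorem 4.3 (One score is sufficient).** Suppose $t_-=t_+=t_*$ almost surely in Theorem 4.2. Let $\hat\gamma$ be any encoder whose accuracy tends to $\mathbb E\,t_*$, such as Algorithm 1 with $\eta\to0$ slowly. Then
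$$
\sup_{|T|\le1}\ \mathbb E\Big(\mathbb E[T(Y_0)\mid\mathcal D,W_0]-\mathbb E[T(Y_0)\mid\mathcal D,\hat\gamma^\top W_0]\Big)^2\longrightarrow0 .
$$

Thus the optimal predictor asymptotically uses a new genomic profile only through one linear score. Consistency of $\hat\gamma$, or of an estimate of $f$, is not needed.

## 5 Worked Models

In each model below, the outcomes are dependent given $(X,S)$.

**Model I (unobserved batch effects).** Let $(U_i)$ be a fixed, unobserved, stationary ergodic process, independent of $(W,\beta)$. Given $(U,S)$, the outcomes are drawn independently from a fixed kernel $P(\cdot\mid U_i,S_i)$ on a finite set. Take $V=Y$ and $n/q\to\alpha\in(0,\infty)$. Let $\mathsf H(t)$ be the conditional entropy rate of $(Y_i)$ given $(S_i(t))$.

**Model II (a dense clinical modality).** Let the $X_i$ be independent $\mathcal N(0,I_p)$ vectors, and let $R_i=\theta^\top X_i$ for an unknown uniform unit vector $\theta$. The outcomes are drawn independently from a fixed kernel $P(\cdot\mid R_i,S_i)$. Suppose $n/q\to\alpha$ and $p/q\to\kappa$, both in $(0,\infty)$. Define $R(s)$ like $S(t)$, put $j(s,t)=I(Y_1;R_1(s),S_1(t))$, and assume $j(1,1)<\infty$.

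**Model III (effects that vary between strata).** Let the $X_i$ be independent and uniform on $M$ strata, and let $Y_i=\sigma(X_i)\operatorname{sign}(S_i)$ with unknown independent uniform signs $\sigma(x)$. Suppose $n/M\to0$ and $n/\sqrt{Mq}\to c\in(0,\infty)$. Put
$$j(t)=I\big(\operatorname{sign}(S_1S_2);S_1(t),S_2(t)\big).$$

**Proposition 5.1.** All three models satisfy Assumption 3.1 and have deterministic limiting curves.

- In Model I, $k(t)=\alpha\{\mathsf H(0)-\mathsf H(t)\}$.
- In Model II, $k(t)=F(t)-F(0)$, where $F(t)=\max_s\{\alpha j(s,t)+\kappa\rho(s)\}$.
- In Model III, $k(t)=c^2j(t)/2$. Non-vanishing accuracy is possible if and only if $c>\pi/2$.

In Model III, $Y_i$ is independent of $W_i$, so every Stein moment based on a probe $T(Y)$ vanishes, at every order. The link cannot be learned either, since almost every stratum is empty. The encoder nevertheless becomes learnable at exactly $n\sim\frac\pi2\sqrt{Mq}$.

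## 6 Significance Statement

The statistical problem of supervised encoding splits exactly into two parts. The nuisance modality contributes the value of a scalar score to the downstream learner. Searching over directions contributes the universal penalty $\rho$. At the optimum, an interpretable linear score costs nothing in prediction.

These results concern statistical limits under a known conditional Gaussian design. The impossibility statement remains valid when $(A,\Sigma)$ is unknown, but we do not quantify the further cost of estimating it. Algorithm 1 involves high-dimensional integrals, and we do not claim that it runs in polynomial time.

# Supplementary Materials

## A A Two-Parameter Family of Experiments

### A.1 Construction

Under a reference law $Q$, let $V$ have its marginal distribution. Independently, take a uniform $\beta$ and standard Brownian motions $S(t)\in\mathbb R^n$ and $G(b)\in\mathbb R^{n\times q}$, all mutually independent. Set
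$$
W(b)=\{S(1)-S(1-b)\}\beta^\top+G(b)P_\beta,\qquad d\mathbb P=L(S(1))\,dQ .
$$
Under $\mathbb P$, the tuple $(V,W(1),\beta,S(\cdot))$ has the law described in the main text. The matrix $W(b)$ can serve as $W'$ in Algorithm 1.

For $a,b\ge0$ with $a+b\le1$, let $\mathcal F_{a,b}$ be generated by $V$, the path $S$ up to time $a$, and the path $W$ up to time $b$. Under $Q$ these two paths are independent Brownian motions, independent of $(V,\beta)$. Also $S(1)$ equals $S(a)+W(b)\beta$ plus an independent $\mathcal N(0,(1-a-b)I)$ vector. The likelihood ratio on $\mathcal F_{a,b}$ is therefore
$$
\Lambda_{a,b}=\Lambda_{a+b}(S(a),W(b)).
$$
The posterior of $\beta$ has density proportional to $h_{a+b}(S(a)+W(b)\gamma)$. Put $\phi_q(a,b)=q^{-1}\log\Lambda_{a,b}$, so that $\phi_q(a,0)=k_q(a)$.

**Uniform integrability.** Let $\Xi$ be $\Lambda_{a,b}$ or $\sup_t\Lambda_{t,0}$. The Markov and Doob inequalities give $Q(\Xi>e^z)\le e^{-z}$. Hence
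$$
\mathbb P(\Xi>e^z)\le\mathbb P(L>e^{z/2})+e^{-z/2},\qquad \mathbb P(\Lambda_{a,b}<e^{-z})\le e^{-z}. \tag{2}
$$
By Assumption 3.1(i), $\phi_q(a,b)$ and $\sup_tk_q(t)$ are uniformly integrable.

**Reduction to a bounded density.** Let $L^N=(1-1/N)\min(L,N)+c_N(V)$, where $c_N\in[1/N,1]$ makes $L^N$ a density. For fixed $q$, as $N\to\infty$, we have $L^N\to L$ in $L^1(Q)$, and the matrix $v$ of Algorithm 1 converges pointwise.

Choose $N=N_q$ so that $\mathbb E_Q|L^N-L|\le1/q$. Take it also so large that, for $b$ uniform on $(0,1)$, the two versions of $v$ are within distance one except with probability $1/q$. The two laws are then within $1/q$ in total variation.

On any $\sigma$-field, the two likelihood ratios satisfy $\mathbb E|\Lambda^N/\Lambda-1|\le1/q$. Applied at stopping times, this shows that the information curves are uniformly close in probability. Assumption 3.1(i) is inherited because $L^N\le L+1$, and then (ii) is inherited by uniform integrability.

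We may thus assume in Sections A and B that $L$ is bounded above and away from zero for each $q$. All spatial derivatives below are then bounded when $a+b\le\tau<1$. We do not use that $S(1)$ is Gaussian under $\mathbb P$.

### A.2 Martingale identities

Fix $\tau<1$ and let $\Delta_\tau=\{a,b\ge0:a+b\le\tau\}$. Constants $C$ depend only on $\tau$ and $\sup_q\bar k_q(1)$.

Write $\langle\cdot\rangle$ for the posterior average and $u(\gamma)=\nabla\log h_{a+b}(S(a)+W(b)\gamma)$. Define
$$
\hat u=\langle u\rangle=\nabla_s\log\Lambda,\qquad v=\langle u\gamma^\top\rangle=\nabla_w\log\Lambda,\qquad \hat\beta=\langle\gamma\rangle,
$$
$$
x_q=\frac{|\hat u|^2}{2q},\qquad y_q=\frac{\|v\|^2}{2q},\qquad \mu=|\hat\beta|^2 .
$$
Let $\nabla=(\nabla_s,\nabla_w)$.

**Lemma A.1.** The processes $\hat u$, $v$, $\hat\beta$ and $\nabla_s\hat u+\hat u\hat u^\top$ are $\mathbb P$-martingales in each of $a$ and $b$. The function $\bar k_q$ is convex, and on $\Delta_\tau$,
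$$
\max(\mathbb Ex_q,\mathbb Ey_q)\le\frac{\mathbb E|u(\beta)|^2}{2q}=\bar k_q'(a+b)\le C, \tag{3}
$$
$$
\iint_{\Delta_\tau}\mathbb E\big(\|\nabla\hat\beta\|^2+q^{-1}\|\nabla\hat u\|^2\big)\le C. \tag{4}
$$
On the closed triangle $\Delta_1$,
$$
\phi_q(a',b)-\phi_q(a,b)=\int_a^{a'}x_q(r,b)\,dr+e_1,\qquad
\phi_q(a,b')-\phi_q(a,b)=\int_b^{b'}y_q(a,r)\,dr+e_2, \tag{5}
$$
where $e_1,e_2$ are martingale increments of variance at most $2\bar k_q(1)/q$.

*Proof.* Since $|\gamma|=1$, the function $h_t(s+w\gamma)$ solves the backward heat equation both in $s$ and in $w$. So do $\Lambda$, its spatial derivatives, and $\int\gamma\,h_t(s+w\gamma)\,d\gamma$. Each listed process is such a solution divided by $\Lambda$, and hence a $\mathbb P$-martingale.

By Girsanov's theorem, $S$ has drift $\hat u$ in the filtration $\mathcal F_{\cdot,b}$, and $W$ has drift $v$ in $\mathcal F_{a,\cdot}$. Itô's formula gives (5), with variances $2q^{-1}\mathbb E\int x_q$ and $2q^{-1}\mathbb E\int y_q$. The identities extend to $a+b=1$ by continuity of Brownian martingales.

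At $b=0$ we obtain $\bar k_q'(t)=\mathbb Ex_q(t,0)$. This is nondecreasing because $\hat u$ is a martingale. Thus $\bar k_q$ is convex and $\bar k_q'(\tau)\le\bar k_q(1)/(1-\tau)$.

The pair $(V,S(a)+W(b)\beta)$ has the law of $(V,S(a+b))$. Jensen's inequality now gives (3) and the stated variance bound.

Finally, for $\xi=\hat u$ or $\hat\beta$, Itô's isometry gives
$$\partial_a\mathbb E|\xi|^2=\mathbb E\|\nabla_s\xi\|^2,\qquad \partial_b\mathbb E|\xi|^2=\mathbb E\|\nabla_w\xi\|^2 .$$
Integrating, and using $|\hat\beta|\le1$ and (3), proves (4). ∎

### A.3 Two Stein identities

For $x\ge0$ put
$$
m(b,x)=\frac{2bx}{1+2bx},\qquad H(b,x)=x\,m(b,x).
$$
Note that $\partial_xH=1-(1+2bx)^{-2}$ lies in $[0,1]$ and is nondecreasing in $x$. Let $\psi=\mu-m(b,x_q)$.

**Lemma A.2.** We have
$$
\iint_{\Delta_\tau}\mathbb E\|v-\hat u\hat\beta^\top\|^2\le C,\qquad
\iint_{\Delta_\tau}\mathbb E\big(|y_q-\mu x_q|+\psi^2\big)\le Cq^{-1/2}.
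$$

*Proof.* Differentiating the posterior gives
$$\nabla_s\hat\beta=\langle u\gamma^\top\rangle-\langle u\rangle\langle\gamma\rangle^\top=v-\hat u\hat\beta^\top .$$
The first bound follows from (4). The bound on $y_q-\mu x_q$ then follows from (3) and the Cauchy–Schwarz inequality.

For a fixed vector $e$, the tangent field $\gamma\mapsto P_\gamma e$ has spherical divergence $-(q-1)\gamma^\top e$. Integration by parts on the sphere therefore gives
$$
(q-1)\hat\beta^\top e=\langle u^\top W(b)P_\gamma e\rangle .
$$
Take $e=\psi\hat\beta$ and take expectations, which replaces the posterior draw $\gamma$ by $\beta$.

Conditionally on $(V,S(\cdot),\beta)$, the vector $u(\beta)$ is fixed. The matrix $W(b)P_\beta=G(b)P_\beta$ has independent centered Gaussian rows with covariance $bP_\beta$. The Gaussian Stein identity yields
$$
(q-1)\mathbb E[\psi\mu]=b\,\mathbb E\sum_{i,j,l}u_i(\beta)(\delta_{jl}-\beta_j\beta_l)\,\partial_{w_{ij}}(\psi\hat\beta_l). \tag{6}
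$$
We split the sum into three parts, using $|\psi|\le1$.

The part in which the derivative falls on $\psi$ is at most $|u(\beta)|\,\|\nabla_w\psi\|$ in absolute value. The part containing $\beta_j\beta_l\,\partial_{w_{ij}}\hat\beta_l$ is at most $|u(\beta)|\,\|\nabla_w\hat\beta\|$.

For the remaining part, $|\gamma|=1$ gives
$$
\sum_j\partial_{w_{ij}}\hat\beta_j=\sum_j\big(\langle u_i\gamma_j^2\rangle-\langle u_i\gamma_j\rangle\hat\beta_j\big)=\hat u_i-(v\hat\beta)_i .
$$
This is $\mathcal F_{a,b}$-measurable, so we may replace $u(\beta)$ by $\hat u$. The expectation of this part is then
$$
\mathbb E\big[\psi|\hat u|^2(1-\mu)\big]-\mathbb E\big[\psi\,\hat u^\top(v-\hat u\hat\beta^\top)\hat\beta\big].
$$

The map $z\mapsto z^2/(1+z^2)$ is 1-Lipschitz, so $\|\nabla_w\psi\|\le2\|\nabla_w\hat\beta\|+q^{-1/2}\|\nabla_w\hat u\|$. Divide (6) by $q$ and apply (3), (4) and the Cauchy–Schwarz inequality:
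$$
\iint_{\Delta_\tau}\big|\mathbb E\big[\psi\{\mu-2bx_q(1-\mu)\}\big]\big|\le Cq^{-1/2}.
$$
The expression in braces equals $(1+2bx_q)\psi$. This proves the bound on $\psi^2$. ∎

### A.4 Monotonicity and compactness

**Lemma A.3.** The functions $x_q$ are tight in $L^1(\Delta_\tau)$, and the curves $k_q$ are tight in $C[0,1]$. Moreover, integrating over $0\le a<a'$ with $(a',b)\in\Delta_\tau$,
$$
\iiint\mathbb E\{x_q(a,b)-x_q(a',b)\}_+\le Cq^{-1/4}. \tag{7}
$$

*Proof.* Let primes denote values at $(a',b)$. Since $\hat u$ and $\nabla_s\hat u+\hat u\hat u^\top$ are martingales,
$$
\operatorname{Cov}(\hat u'\mid\mathcal F_{a,b})=\nabla_s\hat u-\mathbb E[\nabla_s\hat u'\mid\mathcal F_{a,b}].
$$
Consequently,
$$
\mathbb E|\hat u^\top(\hat u'-\hat u)|\le(\mathbb E|\hat u|^2)^{1/2}\big(\mathbb E\|\nabla_s\hat u\|+\mathbb E\|\nabla_s\hat u'\|\big)^{1/2}.
$$
By (3) and (4), the integral of the right side is at most $Cq^{3/4}$. The inequality $|\hat u'|^2\ge|\hat u|^2+2\hat u^\top(\hat u'-\hat u)$ now gives (7).

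Next let primes denote values at any $(a',b')\ge(a,b)$ in $\Delta_\tau$. Orthogonality of martingale increments and (3) give
$$
\mathbb E|x_q'-x_q|\le C(\mathbb Ex_q'-\mathbb Ex_q)^{1/2}.
$$
The function $\mathbb Ex_q$ is bounded and nondecreasing in each variable. On each cell of a grid of mesh $\delta$, replace $x_q$ by its value at the lower left corner. The expected $L^1$ error is at most $C\sqrt\delta$. The replacement lies in a fixed finite-dimensional space and has bounded expected norm. Hence $x_q$ is tight.

The same argument shows that $x_q(\cdot,0)$ is tight in $L^1[0,\tau]$. Assumption 3.1(ii) extends this to $L^1[0,1]$. Tightness of $k_q$ follows from (5) and Doob's inequality. ∎

## B Proof of Theorem 4.1

For $k\in C[0,1]$ and $(a,b)\in\Delta_1$ define
$$
\Phi_k(a,b)=\max_{0\le t<1}\{k(a+bt)+\rho(t)\}.
$$
The map $k\mapsto\Phi_k$ is 1-Lipschitz in the supremum norm.

**Lemma B.1.** Let $k\in C[0,1]$. Let $x\ge0$ be integrable on every $\Delta_\tau$, $\tau<1$, and nondecreasing in $a$ for almost every $b$. Suppose
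$$
\phi(a,b)=k(a)+\int_0^bH(r,x(a,r))\,dr \tag{8}
$$
has weak derivative $\partial_a\phi=x$. Then $k$ is convex and nondecreasing, and $\phi=\Phi_k$ almost everywhere. For almost every $(a,b)$, the maximizer defining $\Phi_k(a,b)$ is $m(b,x(a,b))$.

*Proof.* For almost every $b$, the function $\phi(\cdot,b)$ is convex and nondecreasing. It tends to $k$ locally in $L^1$ as $b\downarrow0$, so $k$ has the same properties. Thus $\Phi_k$ is convex and nondecreasing in $a$, and Lipschitz on each $\Delta_\tau$.

Consider an interior point where $\Phi_k$ is differentiable. Let $t$ be a maximizer and $\xi\ge0$ a subgradient of $k$ at $a+bt$. The supporting line of $k$ gives an affine minorant of $\Phi_k$ that touches it at $(a,b)$. Hence $\partial_a\Phi_k=\xi$ and $\partial_b\Phi_k=t\xi$.

The same supporting line shows that $t$ maximizes $t'\mapsto b\xi t'+\rho(t')$. Since $\rho'(t)=-t/\{2(1-t)\}$, we get $t=m(b,\xi)$. Therefore $\partial_b\Phi_k=H(b,\partial_a\Phi_k)$ almost everywhere.

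Put $d=|\phi-\Phi_k|$. Then $\partial_bd=c\,\partial_ad$ almost everywhere, where
$$
c=\int_0^1\partial_xH\big(b,\theta x+(1-\theta)\partial_a\Phi_k\big)\,d\theta
$$
lies in $[0,1]$ and is nondecreasing in $a$.

Let $\chi$ be smooth, nonincreasing, positive on $[0,\tau)$ and zero on $[\tau,\infty)$. The function $J(b)=\int_0^\infty\chi(a+b)\,d(a,b)\,da$ is absolutely continuous, with $J(0)=0$ and
$$
J'(b)=\int(1-c)\chi'd\,da+\int c\,\partial_a(\chi d)\,da .
$$
The first term is nonpositive. So is the second, by integration by parts, because $c$ is nonnegative and nondecreasing while $\chi d\ge0$ vanishes at the right endpoint. Thus $J=0$, which proves the lemma. ∎

We now show that, for every $(a,b)\in\Delta_1$,
$$
\mathbb E|\phi_q(a,b)-\Phi_{k_q}(a,b)|\longrightarrow0. \tag{9}
$$
The formula in Theorem 4.1 is the case $(a,b)=(0,1)$.

By Lemma A.3, every subsequence has a further subsequence along which $(k_q,x_q)$ converges in law to some $(k,x)$, simultaneously for all $\tau<1$. By (7), $x$ is almost surely nondecreasing in $a$.

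Write
$$y_q-H(b,x_q)=(y_q-\mu x_q)+x_q\psi .$$
This tends to zero in $L^1(\Delta_\tau)$ in probability. Here we use Lemma A.2, the bound $|\psi|\le1$, and the uniform integrability of compact subsets of $L^1$.

Since $H$ is 1-Lipschitz in $x$, the second identity in (5) shows that $\phi_q$ converges, jointly with $(k_q,x_q)$, to the function (8). The first identity in (5), with its error integrated over $(a,a',b)$, shows that $\partial_a\phi=x$.

Lemma B.1 therefore applies almost surely. In particular, $k$ is convex and nondecreasing and $x=\partial_a\Phi_k$. As the subsequence was arbitrary,
$$
\|\phi_q-\Phi_{k_q}\|_{L^1(\Delta_\tau)}\longrightarrow0\quad\text{in probability.} \tag{10}
$$

To pass to a single point, take two points of $\Delta_1$ at $\ell_1$-distance at most $\delta$, and compare each with their coordinatewise minimum. Equations (3) and (5) and convexity of $\bar k_q$ give
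$$
\mathbb E|\phi_q(a,b)-\phi_q(a',b')|\le2\{\bar k_q(1)-\bar k_q(1-\delta)\}+O(q^{-1/2}).
$$
The corresponding increment of $\Phi_{k_q}$ is at most the modulus of continuity of $k_q$ at $\delta$.

Average over an open set of points $(a',b')$ within $\delta$ of $(a,b)$ and contained in some $\Delta_\tau$. Apply (10), and then let $\delta\downarrow0$ using Assumption 3.1(ii) and tightness of $k_q$. This proves (9) in probability. Uniform integrability, from (2), gives convergence in mean. ∎

## C Proofs of Theorems 4.2 and 4.3

### C.1 Proof of Theorem 4.2(a)

Fix $a\in(0,1/2)$. Let $g=\sqrt a\,\beta+\sqrt{1-a}\,\zeta$, where $\zeta$ is drawn uniformly from the unit sphere of $\beta^\perp$, independently of the data given $\beta$.

The vector $g$ is uniform. Given $g$, we have $\beta=\sqrt a\,g+\sqrt{1-a}\,\beta'$ with $\beta'$ uniform on the unit sphere of $g^\perp$. Conditionally on $g$, the data
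$$\big(V,\ \sqrt a\,Wg,\ \sqrt{1-a}\,W|_{g^\perp}\big)$$
therefore form the experiment $(a,1-a)$ in dimension $q-1$. Apply the chain rule for relative entropy, and (9) in dimensions $q-1$ and $q$:
$$
q^{-1}I(g;V,W)\longrightarrow\mathbb E\{\Phi_k(a,1-a)-\Phi_k(0,1)\}. \tag{11}
$$

For a fixed projection $\Pi$ of rank $r$ and $0<\theta<1$,
$$\mathbb E\exp(\theta q|\Pi g|^2/2)\le(1-\theta)^{-r/2}.$$
To see this, write a standard Gaussian vector as its length times $g$, and apply Jensen's inequality to the squared length.

For the data-dependent $\Pi$, symmetry of $\zeta$ gives $\mathbb E|\Pi g|^2\ge a\,\mathbb E|\Pi\beta|^2$. The Donsker–Varadhan inequality thus yields
$$
I(g;V,W)\ge\frac{\theta qa}2\,\mathbb E|\Pi\beta|^2+\frac{r_q}2\log(1-\theta).
$$
Combining this with (11) and letting $\theta\uparrow1$,
$$
\limsup_q\mathbb E|\Pi\beta|^2\le\frac2a\,\mathbb E\{\Phi_k(a,1-a)-\Phi_k(0,1)\}. \tag{12}
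$$

Uniformly in $t\in[a,1)$,
$$
\rho\Big(\frac{t-a}{1-a}\Big)=\rho(t)-\frac{a(1-t)}{2(1-a)}-\frac12\log(1-a)=\rho(t)+\frac{at}2+O(a^2).
$$
Let $t_a$ be the largest maximizer of $k(t)+\rho(t)+at/2$ on $[0,1)$. The right side of (12) is then at most $\mathbb E\,t_a+O(a)$. Every limit point of $t_a$ as $a\downarrow0$ maximizes $k+\rho$. The reverse Fatou lemma completes the proof. ∎

### C.2 Proof of Theorem 4.2(b)

We first work with the bounded density of Section A.1. Fix $\eta$ and $0<\delta\le\eta/2$. Draw $(a,b)$ uniformly from $[0,\delta]\times[1-2\eta,1-\eta]$, and include this draw in all expectations.

Since $v$ is a martingale in $a$, for fixed $(a,b)$ we have
$$\mathbb E\|v(a,b)-v(0,b)\|^2=2q\,\mathbb E\{y_q(a,b)-y_q(0,b)\}.$$
By (5) and (3), for fixed $a$,
$$
\int_0^{1-\eta}\mathbb E\{y_q(a,b)-y_q(0,b)\}\,db\le\mathbb E\{\phi_q(a,1-\eta)-\phi_q(0,1-\eta)\}\le C_\eta a .
$$
Put $E=v(0,b)-\hat u\hat\beta^\top$, with $\hat u$ and $\hat\beta$ evaluated at $(a,b)$. Together with Lemma A.2, these bounds give $\mathbb E\|E\|^2/q\le C_\eta\delta+o(1)$.

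Let $\vartheta$ be the angle between $\hat\gamma_\eta$ and $\hat\beta$. The top singular value $\sigma_1$ of $v(0,b)$ satisfies $\sigma_1\sin\vartheta\le\|E\|$ and $\sigma_1\ge|\hat u||\hat\beta|-\|E\|$. Hence $|\hat u|^2\mu\sin^2\vartheta\le4\|E\|^2$. Since also $\mu\le2x_q+|\psi|$,
$$
\mu\sin^2\vartheta\le|\psi|+\min\Big(2x_q,\frac{2\|E\|^2}{qx_q}\Big)\le|\psi|+\frac{2\|E\|}{\sqrt q}. \tag{13}
$$
The encoder is $\mathcal F_{a,b}$-measurable, so Jensen's inequality and Lemma A.2 give
$$
\mathbb E(\hat\gamma_\eta^\top\beta)^2\ge\mathbb E(\hat\gamma_\eta^\top\hat\beta)^2\ge\mathbb E\,m(b,x_q)-C_\eta\sqrt\delta-o(1).
$$
Changing $v(0,b)$ by a matrix of norm at most one changes the bound (13) by $o(1)$. The same lower bound therefore holds for the original density and the original algorithm.

By Section B, $x_q$ converges in law to $\partial_a\Phi_k$. By Lemma B.1, $\mathbb E\,m(b,x_q)$ then converges to the expected maximizer of $t\mapsto k(a+bt)+\rho(t)$. As $(a,b)\to(0,1)$, every limit point of these maximizers maximizes $k+\rho$, and so is at least $t_-$. Let $\delta\downarrow0$ and then $\eta\downarrow0$, and apply Fatou's lemma. ∎

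### C.3 Proof of Theorem 4.3

Put $\beta_\perp=P_{\hat\gamma}\beta$ and $\Gamma=\mathbb E[\beta_\perp\beta_\perp^\top\mid\mathcal D]$. Apply Theorem 4.2(a) to the projection onto the span of $\hat\gamma$ and a leading eigenvector of $\Gamma$. Since $\hat\gamma$ already attains the bound, $\mathbb E\|\Gamma\|_{\rm op}\to0$.

Let $(f^1,\beta^1)$ and $(f^2,\beta^2)$ be independent draws from the posterior given $\mathcal D$. As $\operatorname{tr}\Gamma\le1$,
$$
\mathbb E(\beta_\perp^{1\top}\beta_\perp^2)^2=\mathbb E\|\Gamma\|^2\le\mathbb E\|\Gamma\|_{\rm op}\longrightarrow0 .
$$

A uniform unit vector lies within distance $\epsilon$ of a fixed line with probability at most $\epsilon^{q-1}$. Also $I(\beta;V,W)\le I(V;S)=O(q)$. Fano's inequality therefore gives
$$\mathbb P(|\beta_\perp|\le\epsilon)\le C/\log(1/\epsilon).$$
It follows that the cosine $c_{12}$ of the angle between $\beta_\perp^1$ and $\beta_\perp^2$ tends to zero in probability.

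The predictor $\mathbb E[T(Y_0)\mid\mathcal D,W_0]$ is a posterior average of functions $F_T(f,X_0,\beta^\top W_0)$ bounded by one. Its variance given $(\mathcal D,\hat\gamma^\top W_0)$ is the posterior average of the covariances between two such functions.

Each covariance is between a function of $\beta_\perp^{1\top}W_0$ and a function of $\beta_\perp^{2\top}W_0$. These variables are jointly Gaussian with correlation $c_{12}$. Gebelein's (1941) inequality states that functions of such a pair have correlation at most $|c_{12}|$ in absolute value. The quantity in the theorem is thus at most $\mathbb E|c_{12}|\to0$. ∎

## D Proofs of the Propositions

### D.1 Proof of Proposition 3.1

Revealing $f$ can only increase information. The Gaussian channel bound and the Gaussian Poincaré inequality give
$$
q\{\bar k_q(1)-\bar k_q(t)\}=I(V;S\mid S(t))\le I(Y;S\mid S(t),X,f)\le n\ell^2(1-t)/2 .
$$
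This proves (ii).

Let $L_f$ be the density of $S$ given $(V,f)$, relative to $\mathcal N(0,I_n)$. With $z\sim\mathcal N(0,1)$ independent, Jensen's inequality gives
$$
\log L_f\le\frac12\sum_i\mathbb E_z\{Y_i-f(X_i,z)\}^2\le\sum_i\{\varepsilon_i^2+\ell^2(S_i^2+1)\}.
$$
The right side is $O(q)$ in $L^2$. The argument for (2), with $L$ in place of $\Xi$ and $L_f$ in place of $L$, proves (i). ∎

### D.2 Proof of Proposition 5.1

It suffices to show that $k_q(t)\to k(t)$ in $L^1$ for each $t$, and that $k(1-)=k(1)$. These facts give Assumption 3.1, and tightness then gives convergence in $C[0,1]$. We repeatedly use that mutual information is continuous along increasing $\sigma$-fields.

**Model I.** The process $(Y_i,S_i(t))$ is stationary and ergodic. Relative to the product of uniform and Gaussian laws, its density is proportional to $p(Y\mid S(t))$, and its relative entropy rate is finite.

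For a stationary ergodic process with finite relative entropy rate with respect to an i.i.d. law, the normalized log-density converges in $L^1$ to that rate (Barron, 1985). Thus $n^{-1}\log p(Y\mid S(t))\to-\mathsf H(t)$, which gives the curve. Revealing $U$ shows that
$$k(1)-k(t)\le\alpha I(Y_1;S_1\mid S_1(t),U_1),$$
which tends to zero as $t\uparrow1$.

**Model II.** Fix $t$. Apply Theorem 4.1 to the modality $X$, with direction $\theta$ and observation $(Y,S(t))$. This channel acts independently across patients, so its curve converges to $s\mapsto(\alpha/\kappa)\{j(s,t)-j(0,t)\}$. Hence
$$
\frac1q\log\frac{p(Y\mid X,S(t))}{p(Y\mid S(t))}\longrightarrow F(t)-\alpha j(0,t)\quad\text{in }L^1 .
$$
By the law of large numbers, $q^{-1}\log\{p(Y\mid S(t))/p(Y)\}\to\alpha j(0,t)$ in $L^1$. Add the two limits and subtract the case $t=0$. This gives $k_q(t)\to F(t)-F(0)$. Finally, $F(t)\uparrow F(1)$ because $j(s,t)\uparrow j(s,1)$ for each $s$.

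**Model III.** Given $X$, the variable $q\,k_q(t)$ is a sum of independent terms, one for each stratum. A stratum with one patient contributes zero. A stratum with two patients contributes a term with mean $j(t)$. A stratum with $d\ge3$ patients contributes $O(d)$ in $L^1$.

The number of pairs of patients sharing a stratum has mean $\binom n2/M\sim c^2q/2$, and its variance is at most its mean. The expected number of triples sharing a stratum is at most $n^3/M^2=o(q)$. Hence $k_q(t)\to c^2j(t)/2$ in $L^1$, and $j(1-)=j(1)=\log2$.

For a pair with $y=Y_1Y_2$, we have $h_t(s_1,s_2)=1+y\,\nu(s_1)\nu(s_2)$, where $\nu(s)=\operatorname{erf}\big(s/\sqrt{2(1-t)}\big)$. Itô's formula, as in Lemma A.1, gives
$$
j'(t)=\mathbb E\,\frac{\nu'(s_1)^2\,\nu(s_2)^2}{1-\nu(s_1)^2\nu(s_2)^2},
$$
with $s_1,s_2$ independent $\mathcal N(0,t)$ variables.

We have $\mathbb E\,\nu(s_2)^2=\frac2\pi\arcsin t$. Pólya's (1949) inequality states that $1-\operatorname{erf}(z/\sqrt2)^2\ge e^{-2z^2/\pi}$. Bounding the denominator below by $1-\nu(s_1)^2$ therefore gives
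$$
j'(t)\le\frac{4\arcsin t}{\pi^2(1-t)}\Big\{1+\Big(2-\frac4\pi\Big)\frac t{1-t}\Big\}^{-1/2}<\frac{4t}{\pi^2(1-t)},\qquad 0<t<1 .
$$
The last step uses $2-4/\pi>1/2$ and
$$\arcsin^2t\le-\log(1-t^2)\le t^2\Big\{1+\frac{t}{2(1-t)}\Big\}.$$

If $c\le\pi/2$, it follows that $k'<-\rho'$ on $(0,1)$, so $t_+=0$.

Conversely, $j'(t)\ge\mathbb E\,\nu'(s_1)^2\,\mathbb E\,\nu(s_2)^2\sim4t/\pi^2$ as $t\downarrow0$. If $c>\pi/2$, then $k+\rho$ is positive just to the right of zero, so $t_->0$. Theorem 4.2 gives the threshold. ∎
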